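\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\bhat}{\hat{\beta}}
\newcommand{\yrep}{y^{\mathrm{rep}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{Why does a posterior predictive check lose the data?\\[0.25em]
A one-substitution proof of the data-free law\\
for tempered Gaussian linear models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning rate $\eta$ of a power posterior can be chosen by a posterior predictive check (PPC) on the
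log-likelihood. \citet{le2026} showed that in the Gaussian linear model, with unknown variance and the reference
prior, the $p$-value of this check is an explicit function of $\eta$, the sample size and the number of regressors.
A simpler proof of the whole theorem is given here. After one substitution, the observations enter the
log-likelihood only as an additive constant, which can affect neither a posterior nor a difference of
log-likelihoods. The same formula shows that the posterior is a product, and the explicit law is read off from it.
No Gaussian integral, conditional posterior or inverse-gamma moment formula is needed. Independence of the data
extends, by the same substitution, to spherical errors and to priors that are powers of the scale.
\end{abstract}

\section{Introduction}
A common response to misspecification is to raise the likelihood to a power $\eta>0$ before updating
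\citep{bissiri2016,grunwald2017}. \citet{zafar2024} suggested lowering this power for as long as a
\emph{posterior predictive check} accepts the fit. \citet{le2026} analysed their rule on the Gaussian linear model.
The main result of that paper, its Theorem 2, gives the $p$-value under the reference prior by a formula in which
the observations do not appear. Its proof, the only earlier one known to the present author, is a conjugate
calculation. The regression coefficients are integrated out, the marginal and conditional posteriors are identified,
and their means are inserted into the likelihood. The residual sum of squares is carried through these steps and
cancels at the end.

The question here is: \emph{can the data be removed before the posterior is computed?} They can, and the conjugate
calculation then becomes unnecessary. This note contains (i) a short proof of Le's known-variance result
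(Theorem \ref{thm:known}), included for completeness; (ii) a self-contained proof of every assertion of the main
result (Theorem \ref{thm:unknown}), built on the single identity \eqref{eq:key}; and (iii) an extension of the
data-independence to other priors and error laws. Both theorems are due to Le. The proof of the second does not
use the first.

The substitution consists of the usual pivots of the linear model, with one of them rescaled by $\eta$. Their use
as coordinates on the parameter space is classical in fiducial and structural inference
\citep{hora1966,fraser1967}; see also \citet{diciccio2017} for the location--scale model. For predictive checks
with parameter-dependent discrepancies \citep{meng1994,gelman1996}, \citet[Section 2]{hjort2006} obtained exact
$p$-values by writing the posterior draw and the replicate in terms of independent standard normals, and noted a
data-free flat-prior limit. The variables $V$ and $W$ below are those of Le's proof. The simplification comes from
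introducing $V$ at the outset, together with a companion coordinate for $\beta$.

\section{The PPC $p$-value and the selector}
The working model is $y\sim N(X\beta,\sigma^2I_n)$, where the $n\times d$ matrix $X$ has rank $d$. Its unknown
parameters are denoted by $\theta$, and its log-likelihood $T(z,\theta)=\log p(z\mid\theta)$ satisfies
\begin{equation}\label{eq:T}
2T(z,\theta)=-n\log(2\pi\sigma^2)-\norm{z-X\beta}^2/\sigma^2 .
\end{equation}
The observation $y$ is fixed throughout, and nothing is assumed about how it arose. The power posterior is
$\pi_\eta(\theta\mid y)\propto\pi(\theta)e^{\eta T(y,\theta)}$, with mean $\hat\theta_\eta$. Draw $\theta$ from it,
then draw $\yrep$ from $p(\cdot\mid\theta)$, and set
\begin{equation}\label{eq:ppc}
p(\eta)=\Prob\big(T(\yrep,\theta)<T(y,\hat\theta_\eta)\big).
\end{equation}
The selector takes the least $\eta$ in a finite grid $\mathcal G$ for which $p(\eta)\ge\alpha$, if there is one.

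Let $\bhat$ be the least-squares estimate, so that $y-X\bhat$ is orthogonal to the columns of $X$, and let
$\RSS=\norm{y-X\bhat}^2$. For real $k>0$, the law $\chi^2_k$ has density proportional to $v^{k/2-1}e^{-v/2}$ on
$(0,\infty)$, and the inverse-gamma law $\IG(k/2,s/2)$ is that of $s/\chi^2_k$.

\section{Known variance: degeneracy by symmetry}
\begin{theorem}[\citealp{le2026}]\label{thm:known}
If $\sigma^2$ is fixed at $\sigma_0^2$ and $\beta$ has a flat prior, then
$p(\eta)=\Prob(\chi^2_n>\RSS/\sigma_0^2)$ for all $\eta>0$. The selector therefore accepts every grid point when
this number is at least $\alpha$, and none otherwise.
\end{theorem}
\begin{proof}
By orthogonality, $b=\beta-\bhat$ has posterior density proportional to $e^{-\eta\norm{Xb}^2/(2\sigma_0^2)}$.
This is even and rapidly decreasing, so $\hat\theta_\eta=\bhat$. By \eqref{eq:T}, the event in \eqref{eq:ppc} is
$\norm{\yrep-X\beta}^2/\sigma_0^2>\RSS/\sigma_0^2$, and its left side is $\chi^2_n$ given any $\beta$.
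\end{proof}

\section{Unknown variance: the law from one substitution}
Now $\theta=(\beta,\sigma^2)$. The condition $\RSS>0$ below is implicit in Le's statement, since without it
there is no posterior (Remark \ref{rem:zero}).

\begin{theorem}[\citealp{le2026}]\label{thm:unknown}
Let $\pi(\beta,\sigma^2)\propto\sigma^{-2}$, $\eta n>d+2$ and $\RSS>0$. The posterior law of $\sigma^2$ is
$\IG\big(\frac{\eta n-d}{2},\frac{\eta\,\RSS}{2}\big)$, its mean is $\eta\,\RSS/(\eta n-d-2)$, and
\begin{equation}\label{eq:law}
p(\eta)=\Prob\Big[\,W+n\log\frac{\eta n-d-2}{V}>\frac{\eta n-d-2}{\eta}\,\Big]
\end{equation}
for independent $W\sim\chi^2_n$ and $V\sim\chi^2_{\eta n-d}$. Thus $p(\eta)$ is determined by $(n,d,\eta)$,
whatever the data and however they were generated.
\end{theorem}
\begin{proof}
Put $k=\eta n-d>2$, and give $\theta$ the coordinates $(u,v)\in\R^d\times(0,\infty)$ defined by
\[
\sigma^2=\eta\,\RSS/v,\qquad \beta=\bhat+\sigma u .
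\]
With $c=-n\log(2\pi\eta\,\RSS)$, orthogonality turns \eqref{eq:T} into
\begin{equation}\label{eq:key}
2T(y,\theta)=c+n\log v-v/\eta-\norm{Xu}^2 .
\end{equation}
The substitution is triangular, so the prior is $d\beta\,d\sigma^2/\sigma^2=\sigma^d\,du\,dv/v\propto
v^{-d/2-1}du\,dv$. Multiplying by $e^{\eta T(y,\theta)}$, the coordinates $(U,V)$ of a posterior draw have density
proportional to
\[
e^{-\eta\norm{Xu}^2/2}\,f(v),\qquad f(v)=v^{k/2-1}e^{-v/2}.
\]
Hence $U$ and $V$ are independent, $\E U=0$ and $V\sim\chi^2_k$, which is the stated law of $\sigma^2$.

As $f$ vanishes at $0$ and $\infty$, integrating $2f'=\{(k-2)/v-1\}f$ gives $\E[1/V]=1/(k-2)$. So
$\E\sigma^2=\eta\,\RSS/(k-2)<\infty$ and $\E\beta=\bhat+\E\sigma\,\E U=\bhat$. In other words, $\hat\theta_\eta$ is
the point $(u,v)=(0,k-2)$.

Finally, $W=\norm{\yrep-X\beta}^2/\sigma^2$ is $\chi^2_n$ given any $\theta$, hence independent of $V$. By
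\eqref{eq:T} on the left and \eqref{eq:key} on the right, the event in \eqref{eq:ppc} reads
\[
c+n\log V-W<c+n\log(k-2)-(k-2)/\eta ,
\]
which is the event in \eqref{eq:law}.
\end{proof}

\begin{corollary}[selection without data]
Under the reference prior and with $\RSS>0$, the output of the selector on the grid
$\mathcal G_+=\{\eta\in\mathcal G:\eta n>d+2\}$ is fixed by $n$, $d$, $\mathcal G_+$ and $\alpha$, because each
$p$-value it consults is given by \eqref{eq:law}.
\end{corollary}

\begin{remark}[other plug-ins]
For a constant $\kappa=\kappa(\eta,n,d)>0$, the estimate $(\bhat,\kappa\,\RSS)$ is the point
$(u,v)=(0,\eta/\kappa)$. Using it instead of $\hat\theta_\eta$ only replaces $k-2$ by $\eta/\kappa$ in the last
display of the proof. This recovers Remark 1 of \citet{le2026}.
\end{remark}

\begin{remark}[exact fit]\label{rem:zero}
If $\RSS=0$, the substitution $\beta=\bhat+\sigma u$ makes the unnormalised posterior a multiple of
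$e^{-\eta\norm{Xu}^2/2}(\sigma^2)^{-k/2-1}du\,d\sigma^2$. Its mass is infinite, so $p(\eta)$ is undefined.
\end{remark}

\paragraph{Other priors and error laws.} Data-independence needs neither normality nor the particular exponent in
the prior. Take $\pi(\theta)\propto(\sigma^2)^{-a}$ and a model density
$p(z\mid\theta)=\sigma^{-n}g(\norm{z-X\beta}^2/\sigma^2)$ with $g>0$. Suppose that $\RSS>0$ and that the power
posterior is proper with a finite mean. With $w=(X^\top X)^{1/2}u$ and $c'=-\frac n2\log(\eta\,\RSS)$, the same
substitution gives
\[
T(y,\theta)=c'+\tfrac n2\log v+\log g(v/\eta+\norm{w}^2),\qquad
T(\yrep,\theta)=c'+\tfrac n2\log v+\log g(W).
\]
Here $W$ is independent of $\theta$, with a law fixed by $n$ and $g$. The prior is proportional to
$v^{a-2-d/2}dw\,dv$, so the posterior density of $(w,v)$ is even in $w$ and involves neither $y$ nor $X$. Hence
$\hat\theta_\eta$ is the data-free point $(w,v)=(0,1/\E[1/V])$. Since $c'$ drops out of \eqref{eq:ppc}, the
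$p$-value is a function of $(n,d,\eta,a,g)$ alone.

\section{A comparison of proofs, and discussion}
\paragraph{What is saved.} Three parts of Le's argument have been removed. First, that argument separates the
dependent parameters $\beta$ and $\sigma^2$ into a marginal and a conditional law by a $d$-dimensional Gaussian
integral. Here the posterior is a product as soon as it is written down. Second, it quotes the inverse-gamma mean,
whose usual derivation evaluates a ratio of gamma integrals. Here no normalising constant is ever needed. Third, it
returns to the likelihood to work out the observed discrepancy, and cancels $\RSS$ once in the quadratic term and
once in the logarithm. Here \eqref{eq:key} supplies both the posterior and the observed discrepancy, and confines
the data to $c$ from the start. The price is one triangular Jacobian and one derivative. The two proofs share the
orthogonality of least squares and the chi-square law of $W$.

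\paragraph{Relation to earlier results.} At $\eta=1$, the posterior law of $(U,V)$ equals its sampling law under
the model, an instance of the matching property of right-invariant priors \citep{hora1966}. The evaluation of
$\E[1/V]$ is the simplest case of the standard integration-by-parts identity for exponential families
\citep{hudson1978}. That Gaussian conclusions under the reference prior can survive elliptical errors is known
for untempered posteriors \citep{osiewalski1993}. None of these results is assumed above.

\paragraph{Scope.} Le's proof is already short and elementary. The gain is in the number of ingredients rather
than in printed length: the conjugate formulas that are stated without derivation there are either proved or
avoided here. The extension in Section 4 shows that the degeneracy reaches beyond the Gaussian family and the
reference prior, although the explicit law \eqref{eq:law} is claimed only for that case. Informative priors,
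non-spherical errors and Le's numerical findings on grid-floor selection and coverage are not treated.

\end{document}
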